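\documentclass{siamart220329}
\usepackage{amsmath,amssymb}
\newsiamremark{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\rs}{{\rm s}}
\newcommand{\ri}{{\rm i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\pair}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{Likelihood Ratio of Dual Singular Values in Gaussian Noise and its Application to Rank and Traveling Wave Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dual singular value decomposition (SVD) factors a data matrix together with its time derivative. Experiments suggest that it finds components which the classical SVD loses in noise. We study this question for a signal of fixed rank in white Gaussian noise, with $n$ time points and $m\ge n$ channels growing proportionally. The observation consists of all dual singular values and, for each singular vector, up to $n^{1-\delta}$ prescribed inner products with infinitesimal parts of singular vectors. When all signal components lie below the Baik--Ben Arous--P\'ech\'e (BBP) threshold, we determine the asymptotic log-likelihood ratio of this observation. It is Gaussian. The standard parts contribute a known variance that diverges logarithmically at the threshold. For forward differences and slow signals, the infinitesimal parts contribute a variance with a pole. Thus the derivative greatly reduces the error of the best test, but it does not move the threshold. The exponent is sharp: for a slow rank-one signal, the inner products among any fixed proportion of leading singular vectors do lower the threshold. Finally, a traveling wave and two standing waves of adjacent frequencies give asymptotically identical observations below the threshold. One inner product separates them when both components have distinct strengths above it.
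\end{abstract}

\begin{keywords}
dual matrices, compact dual SVD, spiked random matrices, likelihood ratio, contiguity, rank identification, traveling wave identification
\end{keywords}

\begin{MSCcodes}
15A23, 15B33, 60B20, 62H25
\end{MSCcodes}

\section{Introduction}
The singular value decomposition (SVD) is the usual first step in the analysis of a high-dimensional time series. Its limits in noise are well understood. A signal component produces an isolated singular value only if its strength exceeds the Baik--Ben Arous--P\'ech\'e (BBP) threshold \cite{BBP,BN}. However, singular values ignore the order of the time points, so one may hope that temporal information reveals weaker components.

Dual matrices offer a way to add this information \cite{Qi}. Wei, Ding, and Wei \cite{WDW} attach a finite difference of the data as an infinitesimal part and compute the compact dual SVD (CDSVD). In their experiment, the infinitesimal parts of the singular values show a rank that the standard parts do not show. They also look for traveling waves in the inner products between standard and infinitesimal parts of singular vectors. A related practice in spectroscopy selects singular vectors by their autocorrelation \cite{HH}. We know of no result on how much information such quantities contain below the threshold.

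For singular values alone, the answer is known. Onatski, Moreira, and Hallin \cite{OMH} found the limiting likelihood ratio in the spiked covariance model, and Johnstone and Onatski \cite{JO} treated rank-one signals in additive noise. See \cite{BM,JCL,MRZ,PWBM} for related lower bounds and for random signals. These results do not apply to dual singular values. The law of the singular values is unchanged when the signal is rotated at random, and below the threshold this rotation makes the whole matrix contiguous to noise. A rotation destroys temporal smoothness, so it changes the law of the infinitesimal parts. Indeed, a sinusoid of any fixed strength is easy to detect from the raw data.

We determine the likelihood ratio for a signal of fixed rank in white Gaussian noise, with proportional dimensions and all components below the threshold. Besides the dual singular values, we allow up to $n^{1-\delta}$ inner products for each of the $n$ singular vectors. Consider, for example, one slow component and the forward difference. If $\tau<1$ is the signal energy divided by its threshold value, then the log-likelihood ratio is asymptotically Gaussian with variance
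\[
-\tfrac12\log(1-\tau^2)+\frac{\tau^2}{1-\tau^2}\;.
\]
The first term comes from the standard parts and the second from the infinitesimal parts. The second dominates near the threshold, which supports the finding of \cite{WDW}. But it is finite for every $\tau<1$, so no function of the observation identifies the rank consistently. The inner products, of which there may be $n^{2-\delta}$, contribute nothing. In contrast, in this example a leading block with a positive proportion of the inner products does lower the threshold.

The main step is a total variation theorem for sparse sets of entries of a randomly rotated matrix. It says that a weak signal acts on these entries as a deterministic shift. Meckes and Meckes \cite{MM} approximate $o(\sqrt n)$ such entries by Gaussian variables in Wasserstein distance. We need almost $n^2$ entries and make no Gaussian approximation of them. Instead, we combine integration by parts in the manner of Malliavin calculus \cite{Nu} with Schwinger--Dyson identities on the orthogonal group \cite{CGM}.

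\Cref{sec:pre} sets out the model and the notation. \Cref{sec:main} states the main theorem and derives it from the shift theorem, which is proved in \cref{sec:shift}. \Cref{sec:app} treats rank identification, the sharpness of the sparsity condition, and traveling waves. \Cref{sec:con} lists the questions that remain.

\section{Preliminaries}\label{sec:pre}
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $C$ for constants independent of $n$. A dual matrix is $A=A_\rs+A_\ri\epsilon$ with $\epsilon^2=0$. Its CDSVD is $A=U\Sigma V^T$, where the dual matrices $U$ and $V$ have orthonormal columns and $\Sigma$ is diagonal positive. Columns of $A_\rs$ are time points, so a finite difference within the record has the form $A_\ri=A_\rs D$. The formulas of \cite[section 3]{WDW} then read as follows.

\begin{proposition}[\cite{WDW}]\label{pro:cdsvd}
Let $A_\rs\in\R^{m\times n}$ have singular values $\sigma_1>\dots>\sigma_n>0$, let $A_\ri=A_\rs D$, and put $M=V_\rs^TDV_\rs$. Then the CDSVD exists, $(\Sigma_\ri)_{kk}=\sigma_kM_{kk}$, and for $k\neq l$,
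\[
(U_\rs^TU_\ri)_{kl}=\frac{\sigma_k\sigma_l(M_{kl}+M_{lk})}{\sigma_l^2-\sigma_k^2}\;,\qquad
(V_\rs^TV_\ri)_{kl}=\frac{\sigma_k^2M_{kl}+\sigma_l^2M_{lk}}{\sigma_l^2-\sigma_k^2}\;.
\]
\end{proposition}

Given $\Sigma_\rs$, these two inner products are equivalent to the pair $(M_{kl},M_{lk})$. We may remove a multiple of $I$ from $D$, split the rest into its symmetric and skew-symmetric parts, and normalize the nonzero parts. This leads to the following definition, which also allows several differences at once.

\begin{definition}\label{def:obs}
Fix $q\geq1$ and $0<\delta\le1$. Let the filters $D_1,\dots,D_q\in\R^{n\times n}$ each be symmetric or skew-symmetric, with
\[
\tr D_a=0\;,\qquad \tr(D_a^TD_{a'})=n\,\delta_{aa'}\;,\qquad \|D_a\|\le C\;.
\]
Let $\mathcal E\subset\{1,\dots,n\}^2$ be a deterministic symmetric set that contains the diagonal and has at most $b=n^{1-\delta}$ elements in each row. With $V_\rs=[v_1,\dots,v_n]$, the observation is
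\[
\mathcal O=\big(\Sigma_\rs,\ (v_k^TD_av_l)_{(k,l)\in\mathcal E,\ a\le q}\big)\;.
\]
The signs of the pairs of singular vectors are chosen independently and uniformly.
\end{definition}

Every fixed difference formula with periodic closure fits this definition. The diagonal pattern gives the dual singular values. Bands and leading blocks of width up to $n^{1-\delta}$ are also allowed. The singular vectors themselves are not observed.

Our model is
\begin{equation}\label{model}
A_\rs=\sum_{j=1}^r\sqrt{h_j}\,p_jx_j^T+Z\;,\qquad h_j=\tau_j\sqrt c\;,\qquad c=n/m\le 1\;.
\end{equation}
The entries of $Z$ are independent $N(0,1/m)$ variables. The spatial modes $p_j\in\R^m$ and the time courses $x_j\in\R^n$ are deterministic orthonormal families. The rank $r$ and the numbers $\tau_j>0$ are fixed, and $c$ tends to a positive limit as $n\to\infty$. The BBP threshold is $\tau_j=1$ \cite{BN}. We write $\PP_1$ for the law of \cref{model} and $\PP_0$ for the law of $A_\rs=Z$. Put $X=[x_1,\dots,x_r]$ and $H_a=X^TD_aX$. We assume that the limits
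\[
\kappa_j=\lim_{n\to\infty}\,(x_j^TD_ax_j)_{a\le q}\in\R^q
\]
exist, as they always do along a subsequence.

From now on, $V$ without a subscript is a Haar matrix in $O(n)$, and $M_a=V^TD_aV$. Let $\HH_a$ be the space of traceless matrices that are supported on $\mathcal E$ and have the symmetry of $D_a$. Let $\Pi_a$ be the orthogonal projection onto it, and set
\[
\HH=\HH_1\oplus\dots\oplus\HH_q\;,\qquad F=F(V)=(\Pi_aM_a)_{a\le q}\;.
\]
Thus $\mathcal O=(\Sigma_\rs,F(V_\rs))$.

We write $\xi\prec t$ if $(\E|\xi|^p)^{1/p}\le C_{p,\eta}n^\eta t$ for all $p\ge1$ and $\eta>0$, uniformly in any indices. A random vector $u$ is \emph{delocalized} if $\|u\|_\infty\prec n^{-1/2}$. If $f$ is a polynomial of bounded degree that is $1$-Lipschitz on $O(n)$, then
\begin{equation}\label{conc}
\PP\big(|f(V)-\E f(V)|>t\big)\le 2e^{-nt^2/C}\;.
\end{equation}
This is concentration on each component of $O(n)$ \cite{Me}, since for large $n$ the two components give $f$ the same mean.

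Call a random orthogonal matrix $\widetilde V$ \emph{$X$-invariant} if $O\widetilde V$ has the law of $\widetilde V$ for every orthogonal $O$ with $OX=X$. The matrix $V_\rs$ has this property under $\PP_1$. We generate such matrices by a block Householder transformation in the form of \cite{SB}.

\begin{proposition}\label{pro:couple}
Let $\widetilde V$ be $X$-invariant. Let $Y$ have the law of $\widetilde V^TX$ and be independent of $V$. Put
\[
Y_0=V^TX\;,\quad \Xi=Y-Y_0\;,\quad K=(I_r-Y_0^TY)^{-1}\;,\quad R=I-\Xi K\Xi^T\;.
\]
Then $VR$ has the law of $\widetilde V$, and
\begin{equation}\label{reflect}
(VR)^TD_a(VR)=M_a-\Xi K^T\Xi^TM_a-M_a\Xi K\Xi^T+\Xi K^T(\Xi^TM_a\Xi)K\Xi^T.
\end{equation}
The entries of $Y_0$, $Y_0^TY$, $M_a\Xi$, and $\Xi^TM_a\Xi-H_a$ are $\prec n^{-1/2}$.
\end{proposition}
\begin{proof}
We have $\Xi^TY=K^{-1}$ and $\Xi^T\Xi=K^{-1}+K^{-T}$. Hence $R$ is orthogonal, $RY=Y_0$, and $(VR)^TX=Y$. If $OX=X$, replacing $V$ by $OV$ leaves $R$ unchanged, so $VR$ is $X$-invariant. Such matrices $O$ act transitively on each set $\{V':V'^TX=Y\}$, and so the two laws agree. Given $Y$, the listed entries are centered polynomials in $V$ with bounded Lipschitz constants, and \cref{conc} applies.
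\end{proof}

\section{Likelihood Ratio of the Dual SVD}\label{sec:main}
Put $\lambda_k=\sigma_k^2$, and let $\nu_c$ be the Marchenko--Pastur law with ratio $c$ and upper edge $\lambda_+=(1+\sqrt c)^2$. Define
\[
z_j=\frac{(1+h_j)(c+h_j)}{h_j}=\lambda_++\sqrt c\,\frac{(1-\tau_j)^2}{\tau_j}\;,\qquad
w_j(\lambda)=\frac{c(1+h_j)}{h_j(z_j-\lambda)}\;.
\]
The following theorem is our main result.

\begin{theorem}\label{the:main}
In the model \cref{model}, suppose that $\tau_j<1$ for all $j$. Let $\mathcal L$ be the likelihood ratio of $\PP_1$ to $\PP_0$ for the observation $\mathcal O$ of \Cref{def:obs}. Put
\[
\mathcal I_\rs=-\frac12\sum_{j,j'}\log(1-\tau_j\tau_{j'})\;,\qquad
\mathcal I_\ri=\frac12\sum_{j,j'}\langle\kappa_j,\kappa_{j'}\rangle\frac{\tau_j\tau_{j'}}{1-\tau_j\tau_{j'}}\;.
\]
Then $\log\mathcal L=\ell_\rs+\ell_\ri+o_P(1)$ under $\PP_0$, where
\begin{align*}
\ell_\rs&=-\frac12\sum_j\Big[\sum_k\log(z_j-\lambda_k)-n\!\int\!\log(z_j-\lambda)\,d\nu_c\Big]+\frac12\sum_{j\le j'}\log(1-\tau_j\tau_{j'})\;,\\
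\ell_\ri&=\frac12\sum_{j,a,k}\kappa_{ja}\,w_j(\lambda_k)\,v_k^TD_av_k-\frac12\mathcal I_\ri\;.
\end{align*}
Under $\PP_0$, these converge jointly to independent $N(-\mathcal I_\rs/2,\mathcal I_\rs)$ and $N(-\mathcal I_\ri/2,\mathcal I_\ri)$ variables. The two laws of $\mathcal O$ are mutually contiguous. The least sum of the two error probabilities of a test based on $\mathcal O$ tends to
\begin{equation}\label{error}
2\Phi\big(-\tfrac12\sqrt{\mathcal I_\rs+\mathcal I_\ri}\,\big)\;,
\end{equation}
where $\Phi$ is the standard normal distribution function.
\end{theorem}

No off-diagonal entry appears in the answer. The two statistics also have a common dual form. For $A=A_\rs+A_\rs D_a\epsilon$, \Cref{pro:cdsvd} and $\tr D_a=0$ give
\[
\log\det(zI-A^TA)=\sum_k\log(z-\lambda_k)-2z\sum_k\frac{v_k^TD_av_k}{z-\lambda_k}\,\epsilon\;.
\]
Hence an optimal test combines the standard and infinitesimal parts of dual log-determinants at the points $z_j$.

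The proof has two ingredients. The first is the shift theorem, which does not refer to the noise model.

\begin{theorem}\label{the:shift}
Let $W_1,\dots,W_r$ be deterministic nonnegative diagonal matrices with $\|W_j\|\le C$. Let $g\in\R^{n\times r}$ have independent columns $g_j\sim N(0,W_j/n)$. Suppose that $\widetilde V$ is $X$-invariant and that $Y=\widetilde V^TX$ can be coupled with $g$ so that $\PP(|Y-g|>n^{-1/2}\log n)\to0$. Define $\mu\in\HH$ by
\[
\mu_a=\frac1n\sum_j(x_j^TD_ax_j)\Big(W_j-\frac{\tr W_j}{n}I\Big)\;.
\]
\begin{enumerate}
\item[{\rm(i)}] We have $\dtv\big(F(\widetilde V),\,F(V)+\mu\big)\to0$.
\item[{\rm(ii)}] Put $S=\frac n2\langle F,\mu\rangle$ and suppose that $s^2=\frac n2|\mu|^2$ converges. Under Haar measure, $S$ converges in law to $N(0,\lim s^2)$, and the likelihood ratio of $F(\widetilde V)$ to $F(V)$ is $e^{S-s^2/2}+o_P(1)$.
\end{enumerate}
\end{theorem}

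The second ingredient verifies this hypothesis in our model. We use the following known facts under $\PP_0$. In probability, the empirical law of the $\lambda_k$ approaches $\nu_c$ and $\lambda_1-\lambda_+\to0$. Moreover, $\sum_kw_j(\lambda_k)-n\int w_j\,d\nu_c=O_P(1)$ \cite{BS}. Finally, $\ell_\rs$ converges in law to $N(-\mathcal I_\rs/2,\mathcal I_\rs)$ \cite[Theorem 3]{OMH}.

The function $z\mapsto\int(z-\lambda)^{-1}d\nu_c$ on $(\lambda_+,\infty)$ has the inverse $t\mapsto 1/t+1/(1-ct)$ on $0<t<1/(c+\sqrt c)$. For $\tau_j<1$, its value at $z_j$ is therefore $h_j/(c+ch_j)$. Partial fractions, and continuity when $\tau_j=\tau_{j'}$, give
\begin{equation}\label{moments}
\int w_j\,d\nu_c=1\;,\qquad \int w_jw_{j'}\,d\nu_c=\frac1{1-\tau_j\tau_{j'}}\;.
\end{equation}
We can thus choose sets $\mathcal G_n$ of matrices $\Sigma_\rs$, with $\PP_0(\mathcal G_n)\to1$, on which the first two convergences are uniform and $|n^{-1}\sum_kw_j(\lambda_k)-1|\le n^{-3/4}$.

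The next lemma uses the Gaussian representation of spherical integrals from \cite{GM,OMH}. For $r=1$, part (ii) is contained in \cite{JO}. Profiles like $w_j$ are known to describe averaged eigenvector overlaps \cite{No}.

\begin{lemma}\label{lem:gauss}
Suppose that $\tau_j<1$ for all $j$, and put $W_j={\rm diag}(w_j(\lambda_k))_{k\le n}$.
\begin{enumerate}
\item[{\rm(i)}] Under $\PP_1$, given $\Sigma_\rs\in\mathcal G_n$, the matrix $Y=V_\rs^TX$ can be coupled with $g$ so that $\E|Y-g|^2\le Cn^{-1}\log n$.
\item[{\rm(ii)}] The likelihood ratio $\mathcal L_\rs$ of $\Sigma_\rs$ satisfies $\log\mathcal L_\rs=\ell_\rs+o_P(1)$ under $\PP_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Complete $U_\rs$ uniformly at random to an orthogonal matrix $\widehat U$, and put $Y'=\widehat U^T[p_1,\dots,p_r]$. Under $\PP_0$, the frames $Y'$ and $Y$ are uniform, and $Y',Y,\Sigma_\rs$ are independent. Moreover,
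\[
\frac{d\PP_1}{d\PP_0}=\exp\Big(Q(Y',Y)-\frac m2\sum_jh_j\Big)\;,\qquad
Q(Y',Y)=m\sum_j\sum_{k\le n}\sqrt{h_j}\,\sigma_kY'_{kj}Y_{kj}\;.
\]
Fix any sequence $\Sigma_\rs\in\mathcal G_n$. Let $(g',g)\in\R^{m\times r}\times\R^{n\times r}$ be Gaussian with density proportional to
\begin{equation}\label{gdens}
\exp\Big(Q(g',g)-\frac m2\sum_j\big[(1+h_j)|g'_j|^2+(c+h_j)|g_j|^2\big]\Big)\;.
\end{equation}
Up to the factor $m$, the $2\times2$ blocks of this quadratic form have determinants $h_j(z_j-\lambda_k)\ge1/C$. Inverting them shows that $g_j\sim N(0,W_j/n)$ and
\[
\E|g'_j|^2=\frac{(c+h_j)\,\E|g_j|^2+1-c}{1+h_j}\;.
\]
Hence $\mathcal Z=\sqrt n\,(g'^Tg'-I_r,\ g^Tg-I_r)$ has mean $O(n^{-1/4})$.

The variable $\mathcal Z$ is a sum of independent contributions from the rows. Its covariance has a nonsingular limit that does not depend on the sequence. Each of the first $n$ rows contributes a factor of modulus at most $(1+|\theta|^2/(Cn))^{-1/4}$ to its characteristic function at $\theta$. By the central limit theorem, dominated convergence, and Fourier inversion, the density $f$ of $\mathcal Z$ converges uniformly to a fixed centered Gaussian density.

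Use the polar coordinates $g'=Y'(g'^Tg')^{1/2}$ and $g=Y(g^Tg)^{1/2}$. In them, Lebesgue measure is the product of the uniform measure on pairs of frames and a measure on Gram matrices.

(i) The event $|\mathcal Z|\le n^{-1/2}$ has probability at least $n^{-C}$. On it, $|g'-Y'|+|g-Y|\le C/n$, so the exponent in \cref{gdens} is a constant plus $Q(Y',Y)+O(1)$. Condition on this event and reweight by a bounded function of $(Y',Y)$, so that the frames have density exactly proportional to $e^Q$. This is their conditional law under $\PP_1$. The resulting law of $(g',g)$ has relative entropy at most $C\log n$ with respect to \cref{gdens}, whose covariance has norm at most $C/n$. Talagrand's inequality \cite{Ta} bounds the squared quadratic Wasserstein distance by twice the product of these two numbers. This proves (i).

(ii) At $\mathcal Z=0$, polar coordinates give $f(0)=C_n\mathcal L_\rs\prod_{j,k}(z_j-\lambda_k)^{1/2}$, where $C_n$ does not depend on $\Sigma_\rs$. Hence $\log\mathcal L_\rs=\ell_\rs+t_n+o_P(1)$ with deterministic $t_n$.

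Let $B'$ and $B$ be $r\times r$ corners of independent Haar matrices of orders $m$ and $n$, and let $\bar\tau=\max_j\tau_j<1$. Since $\mathcal L_\rs$ is the average of $d\PP_1/d\PP_0$ over rotations of the signal,
\[
\E_0\mathcal L_\rs^2=\E\exp\Big(m\sum_{j,j'}\sqrt{h_jh_{j'}}\,B'_{jj'}B_{jj'}\Big)\le\E\exp\Big(\frac{\bar\tau}2\big(m|B'|^2+n|B|^2\big)\Big)\le C\;.
\]
For the last step, the density of $B$ is proportional to $\det(I-B^TB)^{(n-2r-1)/2}$ \cite{Me}, so it is at most $Cn^{r^2/2}e^{-(n-2r-1)|B|^2/2}$, and likewise for $B'$. Thus $\mathcal L_\rs$ is uniformly integrable. Both $\mathcal L_\rs$ and the limit of $e^{\ell_\rs}$ have mean one, which forces $t_n\to0$.
\end{proof}

\begin{proof}[Proof of \Cref{the:main}]
Under $\PP_0$, the matrix $V_\rs$ is Haar and independent of $\Sigma_\rs$. So $\mathcal L/\mathcal L_\rs$ is the conditional likelihood ratio of $F(V_\rs)$ given $\Sigma_\rs$. By \Cref{lem:gauss}(i), \Cref{the:shift} applies along every sequence $\Sigma_\rs\in\mathcal G_n$, and hence uniformly on $\mathcal G_n$.

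By \cref{moments}, $s^2\to\mathcal I_\ri$. Each sum $\sum_kw_j(\lambda_k)v_k^TD_av_k$ is centered and has bounded variance by \cref{conc}. Therefore $S-s^2/2=\ell_\ri+o_P(1)$. The conditional limit law of $S$ does not depend on $\Sigma_\rs$, which gives the independence. Together with \Cref{lem:gauss}(ii), this proves the expansion and its limit. Contiguity follows from Le Cam's first lemma. The least sum of errors is $\E_0\min\{1,\mathcal L\}$, which converges to \cref{error}.
\end{proof}

\section{Sparse Entries of Rotated Matrices}\label{sec:shift}
This section proves \Cref{the:shift} through three lemmata. Put $\beta=\sqrt{b/n}=n^{-\delta/2}$. Let $T=(T_a)$ be a standard Gaussian vector in $\HH$. The sparsity of $\mathcal E$ gives
\begin{equation}\label{sparse}
|\Pi_a(uy^T)|\le\sqrt b\,\|u\|_\infty|y|\;,\qquad
\E|T_ay|^2=\sum_l|\Pi_a(e_ly^T)|^2\le b\,|y|^2\;.
\end{equation}

For skew-symmetric $\Omega$, let $\partial_\Omega f(V)=\frac d{dt}f(Ve^{t\Omega})|_{t=0}$. Then $\E\,\partial_\Omega f=0$ and
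\[
\partial_\Omega(V^Tx)=-\Omega V^Tx\;,\qquad \partial_\Omega(V^TBV)=[V^TBV,\Omega]\;.
\]
Let $\partial_\alpha$ be the derivatives along an orthonormal basis of the skew-symmetric matrices. Put $\dv\xi=\sum_\alpha\partial_\alpha\xi_\alpha$ and $\Delta=\sum_\alpha\partial_\alpha^2$. The Laplacian $\Delta$ commutes with every $\partial_\Omega$. Direct computation gives $\Delta M_a=-nM_a$ for symmetric $D_a$ and $\Delta M_a=-(n-2)M_a$ for skew-symmetric $D_a$.

\subsection{Nondegeneracy and Integration by Parts}
The differential of $F$ is $J\Omega=\partial_\Omega F$. Its adjoint is $J^*B=\sum_a[M_a^T,B_a]$ for $B\in\HH$. We first show, by chaining in the spirit of \cite{KMR}, that $J^*/\sqrt2$ is almost an isometry.

\begin{lemma}\label{lem:iso}
We have $\|JJ^*-2I\|\prec\beta$.
\end{lemma}
\begin{proof}
For $f=\langle F,B\rangle$, we have $\E|J^*B|^2=-\E f\Delta f$. The traceless symmetric matrices and the skew-symmetric matrices are inequivalent, absolutely irreducible representations of $O(n)$, each of dimension $n^2/2+O(n)$. Schur orthogonality and the normalization of the filters therefore give $\E|J^*B|^2=(2+O(1/n))|B|^2$.

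Write $\|B\|=\max_a\|B_a\|$. For $B,B'$ in the unit ball of $\HH$,
\[
|J^*B|^2-|J^*B'|^2=\langle J^*(B-B'),J^*(B+B')\rangle\;.
\]
The derivative $\partial_\Omega$ of this function is a bounded sum of traces. Each trace contains a component of $B-B'$, a component of $B+B'$, one factor $\Omega$, and bounded matrices. So the function is $C\|B-B'\|$-Lipschitz. By \cref{conc}, the centered process has sub-Gaussian increments for the metric $Cn^{-1/2}\|B-B'\|$.

By \cref{sparse} and the bound for matrix Gaussian series \cite{Tr}, $\E\|T\|\le C\sqrt{b\log n}$. Let $N(t)$ be the number of $\|\cdot\|$-balls of radius $t$ needed to cover the unit ball of $\HH$. The dual Sudakov inequality \cite{LT} states that $\log N(t)\le C(\E\|T\|/t)^2$. For $t<n^{-2}$, we use the volume bound $\log N(t)\le Cn^2\log(3/t)$ instead. Thus
\[
\int_0^1\sqrt{\log N(t)}\,dt\le C\sqrt b\,\log^{3/2}n\;.
\]
Dudley's inequality, in its form for all moments \cite{LT}, shows that the supremum of the centered process is $\prec\beta$.
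\end{proof}

Functions below are smooth in $V$, take values in Euclidean spaces, and may also depend on random variables independent of $V$. Put
\[
[f]_j=\sup_{\|\Omega_1\|,\dots,\|\Omega_j\|\le1}|\partial_{\Omega_1}\cdots\partial_{\Omega_j}f|\;.
\]
We use three terms.
\begin{itemize}
\item A function $f$ is \emph{tame} if $[f]_j\prec n^C$ for all $j\ge0$, with one exponent $C$.
\item A map $\widetilde F=F+G$ into $\HH$ is \emph{regular} if $[G]_j\prec1$ for all $j\ge0$ and $[G]_1\prec\beta$.
\item A \emph{test function} is a function $\varphi:\HH\to\R$ with $|\nabla^k\varphi|\le C_kn^{4k}$ for all $k\ge0$.
\end{itemize}
For a function $\mathcal T$ with values in $\HH^{\otimes k}$, write
\[
\pair{\mathcal T}=n^{-k/2}\,\E\big\langle\nabla^k\varphi(\widetilde F),\mathcal T\big\rangle\;.
\]

\begin{lemma}\label{lem:ibp}
Let $\widetilde F$ be regular and $k$ be fixed.
\begin{enumerate}
\item[{\rm(i)}] If $\mathcal T$ is tame and $(\E|\mathcal T|^2)^{1/2}\prec\beta$, then $|\pair{\mathcal T}|\prec\beta$, uniformly over test functions with given constants $C_k$.
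\item[{\rm(ii)}] If $T$ is independent of $\widetilde F$, then $\dtv(\widetilde F,\widetilde F+n^{-4}T)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Define
\[
\|f\|_{(j)}^2=\E\big\langle f,(1-\Delta/n)^jf\big\rangle=\sum_{i\le j}\binom ji n^{-i}\sum_{\alpha_1,\dots,\alpha_i}\E|\partial_{\alpha_1}\cdots\partial_{\alpha_i}f|^2\;.
\]
The inner sum is the mean square of the derivative in $i$ independent standard Gaussian directions. Such a direction has $\E\|\Omega\|^2\le Cn$. Hence a tame $f$ satisfies $\|f\|_{(j)}\prec n^C$ for all $j$. H\"older's inequality in the spectral decomposition of $\Delta$ gives $\|f\|_{(1)}\le\|f\|_{(0)}^{1-1/j}\|f\|_{(j)}^{1/j}$. Taking $j$ large, we see that $\|f\|_{(0)}\prec\beta$ implies $\|f\|_{(1)}\prec\beta$ for tame $f$.

The gradient preserves the eigenspace of $-\Delta$ with eigenvalue $\lambda$ and has norm $\sqrt\lambda$ on it. The same holds for its adjoint, so $\|\dv\xi\|_{(0)}\le\sqrt n\,\|\xi\|_{(1)}$. We conclude that
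\begin{equation}\label{divbound}
\xi\text{ tame},\ \|\xi\|_{(0)}\prec\beta\quad\Longrightarrow\quad \dv\xi\text{ tame},\ \|n^{-1/2}\dv\xi\|_{(0)}\prec\beta\;.
\end{equation}

Let $\widetilde J$ be the differential of $\widetilde F$, and put $\Gamma=\widetilde J\widetilde J^*$. By \Cref{lem:iso} and regularity, $\|\Gamma-2I\|\prec\beta$. Thus $\Gamma\succeq I$ except with probability smaller than any power of $1/n$. With $\varepsilon=n^{-4k}$, it follows that $\|(\Gamma+\varepsilon)^{-1}\|\prec1$. For $\|\Omega_i\|\le1$, the operator $\partial_{\Omega_1}\cdots\partial_{\Omega_j}\widetilde J$ has norm at most $C_j+[G]_{j+1}$. So $\Theta=\widetilde J^*(\Gamma+\varepsilon)^{-1}$ and all its derivatives of this kind have norm $\prec1$, uniformly in the directions.

We use induction on $k$, the case $k=0$ being trivial. Let operators act on the first slot of $\mathcal T$. Then
\[
\mathcal T=\widetilde J\Theta\mathcal T+\varepsilon(\Gamma+\varepsilon)^{-1}\mathcal T\;.
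\]
The second term contributes $\prec\beta$ to $\pair{\mathcal T}$ by the bound on $\nabla^k\varphi$. By the chain rule and integration by parts, the first contributes $-\pair{n^{-1/2}\dv(\Theta\mathcal T)}$, where the tensor now has order $k-1$. Since $\Theta\mathcal T$ is tame and $\|\Theta\mathcal T\|_{(0)}\prec\beta$, \cref{divbound} completes the induction.

(ii) Let $\zeta=\min\{1,(2\lambda_{\min}(\Gamma)-1)_+\}$, which equals one with probability tending to one. For fixed $y\in\HH$, the field $\xi=\zeta\widetilde J^*\Gamma^{-1}y$ is Lipschitz and $|\dv\xi|\prec n^2|y|$. For smooth $\psi$ with $|\psi|\le1$,
\[
\frac d{dt}\E\big[\zeta\,\psi(\widetilde F+ty)\big]=-\E\big[\psi(\widetilde F+ty)\dv\xi\big]\;.
\]
Hence $\dtv(\widetilde F,\widetilde F+y)\le o(1)+Cn^{5/2}|y|$. Finally, $\E|n^{-4}T|\le Cn^{-3}$.
\end{proof}

If $\psi$ is measurable and $|\psi|\le1$, then $\varphi=\E\psi(\cdot+n^{-4}T)$ is a test function with $C_k=\sqrt{k!}$, by the Hermite expansion. By part (ii), it therefore suffices to use test functions when comparing two regular maps in total variation.

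\subsection{Averaging Low Rank Perturbations}
Let $g$ be as in \Cref{the:shift} and independent of $V$. A \emph{conjugate} is a matrix $V^TBV$ with $B$ deterministic and $\|B\|\le C$. A \emph{link} is a product of boundedly many conjugates and matrices $W_j$. An \emph{end} is a vector $V^Tx$ with $x$ deterministic and $|x|\le C$, or a vector $Ng_j$ with $N$ a conjugate. Ends are delocalized.

\begin{lemma}\label{lem:avg}
Suppose that each component $G_a$ of $G\in\HH$ is a sum of boundedly many terms $\Pi_a(uu'^T)$, where $u$ and $u'$ are ends. Then $\dtv(F+G,F+\E G)\to0$.
\end{lemma}
\begin{proof}
The maps $F_t=F+tG+(1-t)\E G$, $0\le t\le1$, are regular by \cref{sparse}. With $\widetilde F=F_t$,
\begin{equation}\label{interp}
\frac d{dt}\E\varphi(F_t)=\pair{\sqrt n\,(G-\E G)}\;.
\end{equation}
The tensor on the right may have norm of order $\sqrt b$, so \Cref{lem:ibp} does not apply directly. We trade it for smaller tensors of higher order. Call a tensor \emph{negligible} if its norm is $\prec\beta$.

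\emph{Chains.} Regard a tensor of order $k$ as a multilinear form in $T^1,\dots,T^k\in\HH$. Its norm is its root mean square at independent standard Gaussian arguments. In particular, norms multiply for products of forms in disjoint arguments. A \emph{word} of length $k\ge1$ is the matrix-valued form
\[
L=n^{-k/2}\,T^1_{a_1}N_1T^2_{a_2}N_2\cdots T^k_{a_k}N_k
\]
with links $N_i$. Averaging over one argument at a time and using \cref{sparse}, we get
\begin{equation}\label{words}
|Ly|\le C\beta^k|y|\;,\qquad |u^TLy|\le C\beta^k\|u\|_\infty|y|\;,\qquad |\tr L|\le C\beta^{k-1}\;.
\end{equation}
For the last bound, write $L=n^{-1/2}T^1_{a_1}L'$ and use $|\tr L|^2\le n^{-1}\sum_l|L'e_l|^2$.

A \emph{chain} of length $k$ is a form $\mathcal C=n\,u^TLu'$ with ends $u,u'$. By \cref{words}, $|\mathcal C|\prec\sqrt n\,\beta^k$. Hence chains of length at least $1+1/\delta$ are negligible. All the forms in this proof are tame, because a derivative only inserts a factor $\Omega$.

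\emph{Integration by parts at an end.} For $y\in\R^n$, define a derivation $\DD_y$ from the left end $u$. If $u=V^Tx$, let $\DD_y=\frac n{n-1}\partial_\Omega$ with $\Omega=uy^T-yu^T$. If $u=Ng_j$, let $\DD_y$ be the derivative with respect to $g_j$ in the direction $W_jN^Ty$. In both cases, for $\R^n$-valued $f$,
\begin{equation}\label{SD}
n\,\E[u^Tf]=\E\sum_l\DD_{e_l}f_l\;.
\end{equation}
The second case is Gaussian integration by parts. The first follows from Haar integration by parts and the identity $\sum_i\partial_{e_ie_l^T-e_le_i^T}u_i=-(n-1)u_l$.

For every conjugate $N$ and every end $u'$, we have bounded sums
\begin{equation}\label{rules}
\DD_yN=\sum\big(N'yu_1^T+u_2y^TN''\big)\;,\qquad
\DD_yu'=\sum\big(\gamma N'y+u_1u_2^Ty\big)\;.
\end{equation}
Here $N',N''$ are links and $u_1,u_2$ are ends. Each $\gamma$ is either a bounded constant or a polynomial with $\gamma\prec n^{-1/2}$. This is immediate in the Gaussian case. In the Haar case, it follows by expanding $[N,\Omega]$, $-\Omega V^Tx'$, and $[N,\Omega]g_j$. The scalars $\gamma$ that occur are multiples of $x^Tx'$, $u^Tg_j$, and $u^TNg_j$. The last two are $\prec n^{-1/2}$ because $g$ is independent of $V$.

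Apply \cref{SD} to $f=n^{-k/2}\langle\nabla^k\varphi(F_t),Lu'\rangle$. We obtain
\begin{equation}\label{step}
\pair{\mathcal C}=\pair{\mathcal R}+\pair{\mathcal R'}\;,
\end{equation}
where
\[
\mathcal R=\sum_le_l^T\DD_{e_l}(Lu')\;,\qquad
\mathcal R'=\sqrt n\,\langle T^0,\DD_yF_t\rangle\big|_{y=Lu'}\;.
\]

\emph{The term $\mathcal R'$.} Put $L_0=n^{-1/2}T^0_a$, so that $L_0^T=\pm L_0$. By \cref{rules}, $\mathcal R'$ is a bounded sum of forms
\[
\gamma\,n\,u_3^TL_0N'Lu'\qquad\text{and}\qquad n\,(u_3^TL_0u_1)(u_2^TLu')
\]
with ends $u_i$. The first is a chain of length $k+1$ if $\gamma$ is constant, and has norm $\prec\beta^{k+1}$ otherwise. The second has norm $\prec\beta^{k+1}$ by \cref{words}. So $\mathcal R'$ consists of chains of length $k+1$ and negligible forms.

\emph{The term $\mathcal R$.} When the derivative falls on $u'$, it produces the forms $\gamma\tr(LN')$ and $u_2^TLu_1$. When it falls on a conjugate $N$ in $L$, write $Lu'=L_1Ny_1$. Here $L_1$ is a word of length $k_1\ge1$, and $|y_1|\prec\beta^{k-k_1}$. The resulting forms are
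\[
\tr(L_1N')\,(u_1^Ty_1)\qquad\text{and}\qquad (L_1u_2)^TN''y_1\;.
\]
By \cref{words}, $|\mathcal R|\prec\beta^{k-1}$. Thus $\mathcal R$ is negligible for $k\ge2$.

Downward induction on the length, using \cref{step} and \Cref{lem:ibp}, now gives $|\pair{\mathcal C}|\prec\beta$ for every chain of length at least two. The number of steps depends only on $\delta$.

\emph{Chains of length one.} The form $\sqrt n\,G$ is a sum of chains $\mathcal C$ with $L=n^{-1/2}T_a$. For these, $|\pair{\mathcal R'}|\prec\beta$ by what we have just proved. Up to negligible forms, $\mathcal R$ is a sum of constant multiples of $n^{-1/2}\tr(T_aN')$. By \cref{conc}, the entries of $N'-\E N'$ are $\prec n^{-1/2}$, and at most $nb$ of them lie in $\mathcal E$. So $\mathcal R-\E\mathcal R$ is negligible. Moreover, \cref{SD} with $f=Lu'$ gives $\E\mathcal R=\E\mathcal C$. Hence $|\pair{\mathcal C-\E\mathcal C}|\prec\beta$. Integrating \cref{interp} over $t$ finishes the proof.
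\end{proof}

\subsection{Proof of the Shift Theorem}
\begin{proof}[Proof of \Cref{the:shift}]
(i) Take $V$ independent of the coupled pair $(Y,g)$, and use \Cref{pro:couple}. In \cref{reflect}, replace $K$ by a smooth compactly supported function of $Y_0^TY$ that agrees with it for $|Y_0^TY|\le1/2$. This changes the expression with probability $o(1)$, and now $|K-I_r|\prec n^{-1/2}$. Let $\widehat F_a$ be the image of this expression under $\Pi_a$. Put $\widetilde\Xi=g-Y_0$ and
\[
G_a=\Pi_a\big(-\widetilde\Xi\widetilde\Xi^TM_a-M_a\widetilde\Xi\widetilde\Xi^T+\widetilde\Xi H_a\widetilde\Xi^T\big)\;.
\]

Let $G'$ equal $\widehat F-F-G$ on the event $|Y-g|\le n^{-1/2}\log n$, and zero otherwise. This event is independent of $V$. On it, the columns of $\Xi$, $\widetilde\Xi$, $M_a\Xi$, and $M_a\widetilde\Xi$ are delocalized. Replace $K$ by $I_r$, then $\Xi^TM_a\Xi$ by $H_a$, and then $\Xi$ by $\widetilde\Xi$, one factor at a time. This writes $G'_a$ as a bounded sum of terms $\Pi_a(uy^T)$ with $u$ delocalized and $|y|\prec n^{-1/2}$. By \cref{sparse}, $|\sqrt n\,G'|\prec\beta$.

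The maps $F+G+tG'$ are regular, since a first derivative of each rank-one term leaves a delocalized factor untouched. We have $\frac d{dt}\E\varphi(F+G+tG')=\pair{\sqrt n\,G'}$, so \Cref{lem:ibp} gives $\dtv(F(\widetilde V),F+G)\to0$.

By \Cref{lem:avg}, it remains to compute $\E G$. Terms linear in $g$ have mean zero. Terms free of $g$ are conjugates, so their means are multiples of $I$, which $\Pi_a$ removes. Since $\E M_a=0$, we are left with $\E G_a=\Pi_a\E[gH_ag^T]=\mu_a$.

(ii) Only the symmetric components of $\mu$ can be nonzero, so $\Delta\langle F,\mu\rangle=-n\langle F,\mu\rangle$. Also $|\mu|\le Cn^{-1/2}$. For a test function $\psi$, integration by parts and \Cref{lem:iso,lem:ibp} give
\begin{equation}\label{stein}
\E\big[S\psi(F)-\langle\nabla\psi(F),\mu\rangle\big]=\E\big\langle\nabla\psi(F),(\tfrac12JJ^*-I)\mu\big\rangle=o(1)\;.
\end{equation}
We have $\E S^2=\frac n4\E|J^*\mu|^2\le C$. Taking $\psi=\cos(tS)$ and $\psi=\sin(tS)$ shows that the characteristic function of every limit law of $S$ solves the Gaussian differential equation. This proves the first assertion.

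Regard $S$ as a linear function on $\HH$. For a test function $\varphi$ and a nonnegative $\chi\in C_c^\infty(\R)$, put
\[
\psi_t(y)=\varphi(y+t\mu)\,\chi\big(S(y)+ts^2\big)\exp\big((1-t)S(y)-\tfrac12(1-t)^2s^2\big)\;.
\]
These are test functions, and $\partial_t\psi_t=\langle\nabla\psi_t,\mu\rangle-S\psi_t$. Integrating \cref{stein} over $0\le t\le1$ yields
\[
\E\big[\big(\varphi\,\chi(S)\big)(F+\mu)\big]=\E\big[\big(\varphi\,\chi(S)\,e^{S-s^2/2}\big)(F)\big]+o(1)\;.
\]
The weights that multiply $\varphi$ are bounded and $C\sqrt n$-Lipschitz. By \Cref{lem:ibp}(ii), the identity therefore holds uniformly over measurable $\varphi$ with $|\varphi|\le1$. By (i), we may replace $F+\mu$ by $F(\widetilde V)$. Hence the likelihood ratio $\rho$ satisfies $\E[\chi(S)\,|\rho-e^{S-s^2/2}|]\to0$. Since $S$ is tight and $\chi$ is arbitrary, the proof is complete.
\end{proof}

\section{Applications to Time-Series Analysis}\label{sec:app}
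Let $\mathsf S$ be the cyclic shift. The forward difference $D=\mathsf S-I$ corresponds to the filters
\begin{equation}\label{forward}
D_1=(\mathsf S+\mathsf S^T)/\sqrt2\;,\qquad D_2=(\mathsf S-\mathsf S^T)/\sqrt2\;.
\end{equation}

\subsection{Rank Identification by SVD and CDSVD}
Mutual contiguity is transitive, so \Cref{the:main} has the following consequence.

\begin{corollary}
Consider two sequences of signals of different ranks in the model \cref{model}, with all $\tau_j<1$. No estimator based on $\mathcal O$ returns the correct rank with probability tending to one under both.
\end{corollary}

The infinitesimal parts can still reduce the error substantially. Call a time course \emph{slow} if $|\mathsf Sx_j-x_j|\to0$. For one slow component and the forward difference, $|\kappa_1|^2=2$. \Cref{tab} compares \cref{error} with the value $2\Phi(-\sqrt{\mathcal I_\rs}/2)$ for singular values alone.

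\begin{table}[ht]
\centering
\caption{Limit of the least sum of error probabilities for one slow component}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\tau_1$ & $0.5$ & $0.8$ & $0.9$ & $0.95$ & $0.99$\\ \hline
Singular values & $0.85$ & $0.72$ & $0.65$ & $0.59$ & $0.48$\\ \hline
Dual singular values & $0.73$ & $0.45$ & $0.26$ & $0.11$ & $0.0003$\\ \hline
\end{tabular}
\end{table}

The gain comes entirely from the symmetric part of the difference formula. If its normalized traceless part is $\sum_{l=1}^d\alpha_l(\mathsf S^l+\mathsf S^{-l})/\sqrt2$ with $\sum_l\alpha_l^2=1$, then a slow component has $|\kappa_1|^2=2(\sum_l\alpha_l)^2\le2d$. The one-sided second-order formula used in \cite{WDW} gives $18/17$, and the centered difference gives zero.

\subsection{Sharpness of the Sparsity Condition}
The bound $n^{1-\delta}$ in \Cref{def:obs} cannot be replaced by $\eta n$, however small $\eta>0$ is.

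\begin{theorem}
In the model \cref{model}, let $r=1$ and $\kappa_{1a}\ne0$. There is a constant $c_0>0$ with the following property. If $0<\eta\le c_0$ and $1-c_0\eta^{1/4}\le\tau_1<1$, then a test based on the leading block of order $\lfloor\eta n\rfloor$ of $V_\rs^TD_aV_\rs$ has both error probabilities tending to zero.
\end{theorem}
\begin{proof}
A subscript $\eta$ denotes restriction to the first $\lfloor\eta n\rfloor$ indices. The bounds below hold with probability tending to one. Their constants do not depend on $\eta$ or on $\tau_1\in[1/2,1)$. By \cref{conc} and a $1/4$-net of the sphere of size $9^{\eta n}$,
\[
\|(M_a)_\eta\|+|(Y_0)_\eta|+|(M_a\Xi)_\eta|\le C\sqrt\eta\;.
\]
So for some constant $C_1$, the block has norm at most $C_1\sqrt\eta$ under $\PP_0$. By \cref{reflect}, it lies within $C_1\sqrt\eta$ of $\kappa_{1a}Y_\eta Y_\eta^T$ under $\PP_1$.

By contiguity, $\PP_1(\mathcal G_n)\to1$. The density of $\nu_c$ vanishes like a square root at $\lambda_+$, so $\lambda_k\ge\lambda_+-C\eta^{2/3}$ for $k\le\eta n$. \Cref{lem:gauss}(i) now gives
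\[
|Y_\eta|^2=\frac1n\sum_{k\le\eta n}w_1(\lambda_k)+o_P(1)\ge\frac{\eta}{C\big((1-\tau_1)^2+\eta^{2/3}\big)}\ge\frac{\sqrt\eta}{C\big(c_0^2+c_0^{1/6}\big)}\;.
\]
For small $c_0$, the norm of the block therefore exceeds $2C_1\sqrt\eta$ under $\PP_1$.
\end{proof}

\subsection{Standing and Traveling Waves}
Let $\omega_n\in(2\pi/n)\mathbb Z$ tend to $\omega\in(0,\pi)$. Take $r=2$ and $x_1(t)=\sqrt{2/n}\cos(\omega_nt)$. In the sense of \cite{WDW}, the signal is a traveling wave if $x_2(t)=\sqrt{2/n}\sin(\omega_nt)$. It is a sum of two standing waves if $x_2(t)=\sqrt{2/n}\sin((\omega_n+2\pi/n)t)$. The raw data separate the two cases at every fixed strength, because $|A_\rs x|^2$ is $1+h_2+o_P(1)$ for the true choice $x$ of $x_2$ and $1+o_P(1)$ for the other choice.

\begin{theorem}\label{the:wave}
Consider these two signals in the model \cref{model}, with the filters \cref{forward}.
\begin{enumerate}
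\item[{\rm(i)}] If $\tau_1,\tau_2<1$, then the total variation distance between the two laws of $\mathcal O$ tends to zero.
\item[{\rm(ii)}] If $\tau_1>\tau_2>1$, put $\rho_j^2=\lim\,(h_j^2-c)/(h_j^2+ch_j)>0$ with $\rho_j>0$. Then $|v_1^TD_2v_2|$ tends in probability to $\sqrt2\,\rho_1\rho_2\sin\omega$ for the traveling wave and to zero for the standing waves.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) In both cases, $\kappa_1=\kappa_2=(\sqrt2\cos\omega,0)$. By \Cref{the:main}, the two likelihood ratios differ by $o_P(1)$ under $\PP_0$. Each is nonnegative, has mean one, and converges in law to a variable of mean one. So both are uniformly integrable, and their difference tends to zero in $L^1$.

(ii) \Cref{pro:couple} gives $v_1^TD_2v_2=(YH_2Y^T)_{12}+o_P(1)$ with $Y=V_\rs^TX$. By \cite[Theorem 2.9 and section 3.1]{BN}, $|Y_{jj}|\to\rho_j$ for $j=1,2$, and $Y_{12},Y_{21}\to0$. Finally, $|(H_2)_{12}|$ equals $\sqrt2\sin\omega_n$ for the traveling wave and zero for the standing waves.
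\end{proof}

\begin{remark}
In case (ii), the same argument gives $v_1^TD_1v_2\to0$ for both signals, and $\sigma_1,\sigma_2$ have distinct limits \cite{BN}. By \Cref{pro:cdsvd}, the single inner product $(V_\rs^TV_\ri)_{12}$ then separates the two signals, while $(U_\rs^TU_\ri)_{12}$ tends to zero for both. For the noiseless traveling wave above with $h_1\ne h_2$, one even has $U_\ri=0$. The similarity property of left singular vectors in \cite[Proposition 6.1]{WDW} thus needs the condition $U_\rs^TU_\ri\neq0$, which its proof assumes.
\end{remark}

\section{Conclusions}\label{sec:con}
For signals of fixed rank below the BBP threshold in white Gaussian noise, we have determined the information carried by the dual singular values together with any pattern of at most $n^{1-\delta}$ inner products per singular vector. The infinitesimal singular values add a term to the variance of the log-likelihood ratio, and for slow signals and forward differences this term has a pole at the threshold. They do not move the threshold, and the inner products add nothing further. In particular, below the threshold this observation cannot distinguish a traveling wave from two standing waves of adjacent frequencies.

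Several cases remain open. We do not treat row sizes between $n^{1-\delta}$ and $\eta n$, temporally correlated or non-Gaussian noise, or signals with components on both sides of the threshold. The observation also excludes the norms of the columns of $U_\ri$ and $V_\ri$, which depend on whole columns of $V_\rs^TDV_\rs$. \Cref{the:shift} reduces the conditional problem for other right-invariant noise models to a Gaussian coupling for the overlaps $V_\rs^TX$.

\end{document}
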